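# Bandit Pareto Set Identification with Objectives That Are Linear on an Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-output linear bandit with $h$ features, the cost of Pareto Set Identification (PSI) is governed by the $h$ smallest gaps. An increasing transformation of an objective preserves the Pareto set but destroys linearity. We study PSI when each objective is an unknown increasing function of a linear form, with slopes varying by a factor at most $\kappa$. With $p$ Pareto optimal arms, the number of gaps that matter is, up to logarithms, $h$ when $\kappa-1\lesssim h^{-1/2}$, and $\kappa^2h+(\kappa-1)p\sqrt h$ beyond this threshold. Our upper bounds hold for every feature set and do not depend on the number of arms. For a fixed number of objectives, we prove matching minimax lower bounds when $\kappa\le\sqrt h$ and $\log p\lesssim h$. In the fixed-budget setting, one algorithm attains this complexity without knowing $\kappa$, and retains the unstructured guarantee when the model is false.

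## 1 INTRODUCTION

In Pareto set identification, a learner samples $K$ arms with means in $\mathbb R^d$ and must report those that no other arm dominates. Without structure, each arm $i$ contributes about $\Delta_i^{-2}$ samples, where $\Delta_i$ is its gap (Auer et al., 2016). Kone, Kaufmann and Richert (2025a) showed that features can remove most of this cost. If the means are linear in $h$ known features, their algorithm GEGE pays only for the $h$ smallest gaps, however large the Pareto set is.

Their assumption, unlike the question, depends on the scale of measurement. A vaccine is Pareto optimal whether antibody levels are recorded as titres or as log-titres, but a model that is linear for one is generally not linear for the other. The practitioner rarely knows which scale, if any, is the linear one. How much of the benefit of features survives this ignorance?

We let each objective be an unknown increasing function, or *link*, of a linear form. The only restriction is a bound $\kappa$ on the ratio between the largest and smallest slopes of the link. For instance, the logarithm of a linear quantity ranging over $[a,b]$, with $a>0$, has $\kappa=b/a$.

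The answer has two regimes. Below a threshold $\kappa-1\approx h^{-1/2}$, the same $h$ gaps suffice. Above it, **each Pareto optimal arm brings about $(\kappa-1)\sqrt h$ further gaps into the complexity**. This term is negligible in best arm identification, where there is one optimal arm. With two objectives it can exceed the linear complexity by a factor exponential in $h$. In both regimes, the number of sub-optimal arms plays no role.

**Related work.** The PSI gaps are due to Auer et al. (2016). Unstructured PSI was further studied by Kone et al. (2024) with a fixed budget and by Crepon et al. (2024) in the asymptotic regime. For linear means, Kone et al. (2025a) obtained the bound above, and Kone et al. (2025b) studied asymptotic optimality. Lu et al. (2019) considered Pareto regret with known links. For unknown links, we know of no guarantee for exact PSI better than the unstructured one.

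Treating the link as additive misspecification does not solve the problem. An error $\zeta$ leaves an accuracy floor of order $\zeta\sqrt h$ (Du et al., 2020; Lattimore et al., 2020), and here $\zeta$ can be a constant. Our lower bound uses nearly orthogonal vectors, as those papers do, and our treatment of the regime below the threshold uses the least squares bound of Lattimore et al. Errors proportional to gaps were considered by Liu et al. (2023). Scalar bandits with unknown links have been studied for regret minimization (Kang et al., 2025; Dey et al., 2026).

That observations with equal means have equal indices is the basis of the estimator of Ahn et al. (2018). Inferring many labels from a pigeonhole argument on a few points goes back at least to Kane et al. (2017). We also use halving (Karnin et al., 2013), the determinant potential (Abbasi-Yadkori et al., 2011), and selection followed by validation (Zhu et al., 2022).

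**Contributions.** We introduce TIDE (TIe-based Design and Elimination), which never estimates a link. It searches for pairs of arms with nearly equal means, and uses them to certify that many unsampled arms are close to a few sampled ones. A screening rule confines this work to the values taken by the Pareto set. Theorem 1 gives the fixed-confidence guarantee, Theorem 2 the lower bound, and Theorem 3 the fixed-budget guarantee.

## 2 SETTING

There are $K\ge2$ arms with known features $x_i\in\mathbb R^h$ and unknown means $\mu_i\in[0,1]^d$. Pulling arm $i$ returns $\mu_i$ plus a fresh centered noise vector. Its coordinates are 1-subgaussian and may be dependent. Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\ne\mu_i$. The set of undominated arms is $S^\star$, and its size $p$ is unknown.

**Definition 1.** An instance has *distortion at most* $\kappa\ge1$ if, for each objective $c$, there are $\theta_c\in\mathbb R^h$ and $g_c:\mathbb R\to\mathbb R$ with
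$$\mu_i(c)=g_c(\theta_c^\top x_i),\qquad u-u'\le g_c(u)-g_c(u')\le\kappa(u-u')\quad\text{for }u\ge u'.$$

The linear model has $\kappa=1$. For $D=\mu_i(c)-\mu_j(c)$ and $y=x_i-x_j$, the definition gives
$$|\theta_c^\top y|\le|D|\le\kappa|\theta_c^\top y|,\qquad |D-\theta_c^\top y|\le(\kappa-1)|D|.\tag{1}$$

An algorithm is $\delta$-correct on a class if, on each instance of the class, it returns $S^\star$ with probability at least $1-\delta$. Its number of pulls is $\tau$.

**Notation.** We write $L=\log(e/\delta)$, $\|y\|_V^2=y^\top Vy$, and $V^\dagger$ for the pseudo-inverse. The letter $C$ denotes universal constants.

### 2.1 Complexity Measures

Let $\mathrm m(i,j)=\min_c[\mu_j(c)-\mu_i(c)]$, $\mathrm M(i,j)=-\mathrm m(i,j)$ and $\Delta_i^\star=\max_j\mathrm m(i,j)$. The usual gaps are
$$\Delta_i=\begin{cases}\Delta_i^\star,&i\notin S^\star,\\ \min_{j\ne i}\big[\mathrm M(i,j)\wedge(\mathrm M(j,i)_++(\Delta_j^\star)_+)\big],&i\in S^\star.\end{cases}$$
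We assume that they are positive, and label the arms so that $\Delta_1\le\dots\le\Delta_K\le1$. Each $i\notin S^\star$ has an arm $i^\star\in S^\star$ with $\mathrm m(i,i^\star)=\Delta_i$. Put
$$H(x)=\sum_{i\le\lceil x\rceil\wedge K}\Delta_i^{-2},$$
so that $H(ax)\le\lceil a\rceil H(x)$. The unstructured complexity is $H(K)$ and the linear one is $H(h)$. With $\kappa_0=1+1/(40\sqrt h)$, define
$$N=\kappa^2h+(\kappa-1)\,p\sqrt h\;\mathbf 1\{\kappa>\kappa_0\},\qquad N_\delta=\lceil N+\kappa^2h^2/L\rceil.$$
If $\kappa>\kappa_0$, then $p\le40N$. We write $\Lambda$ for any factor bounded by a fixed polynomial in $d$ and $\log(eN/\Delta_1)$. It depends on neither $K$ nor $\delta$.

### 2.2 Optimal Designs and Near-Ties

We use the theorem of Kiefer and Wolfowitz (1960) in the following form. If a finite set $Y\subset\mathbb R^h$ spans a space of dimension $h_Y$, there is a distribution $\pi$ on at most $h^2$ of its points such that $V_\pi=\sum_y\pi(y)yy^\top$ has range $\mathrm{span}(Y)$ and $\|y\|^2_{V_\pi^\dagger}\le h_Y$ on $Y$. We call $\pi$ a G-optimal design.

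By (1), a near-tie between two arms constrains $\theta_c$ whatever the link is. The following routine finds one, for a fixed objective.

> **Tie$(P,b)$**, where $|P|=2^R$ and $R\ge1$. For $j=R,R-1,\dots,2$:
> 1. Pull each of the $2^j$ remaining arms $\lceil b3^{-j}\rceil$ times.
> 2. Sort them by these empirical means and split them into a lower and an upper half.
> 3. Keep the half with the smaller empirical range.
>
> Return the two remaining arms.

**Lemma 1.** *Tie uses at most $2b+2^{R+1}$ pulls. If the means of $P$ lie in an interval of length $W$, the returned means differ by at most $2^{1-R}W+\xi/\sqrt b$, where $\xi\ge0$ and $\mathbb P(\xi^2>C(1+x))\le e^{-x}$ for all $x\ge0$.*

Finding a near-tie therefore costs about as much as checking a given one.

## 3 TIE-BASED ALGORITHMS FOR PSI

### 3.1 Estimating Many Means from Few Ties

Fix an objective and omit its index. Suppose that each arm of a set $Q$ has an estimate $f_i$ with error at most $2v$, where $v\le1/2$. The level sets of $f$ are called *bins*, and $q$ denotes their number. Algorithm 1 halves the error at a cost that depends on $q$ and not on $|Q|$.

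Its parameters are as follows. Let $n=O(h\log(2\kappa h))$ be the least positive integer with $2^n>(1+2^{12}\kappa^2n)^h$. Let $\rho=1\wedge32(\kappa-1)$, and let $R$ be the least positive integer with $2^R\ge160\rho\kappa\sqrt n$. Finally, let $b=C\kappa^2(n+L)/v^2$ with $C$ sufficiently large.

> **Algorithm 1: Refine$(Q,f,v,\delta)$**
> 1. Take a G-optimal design $\pi$ on $Y=\{x_i-x_j:i,j\in Q,\ f_i=f_j\}$. Set $V=V_0=V_\pi/(2^{12}\kappa^2)$.
> 2. In each bin, choose a maximal set of *representatives* whose pairwise distances $\|x_i-x_j\|_{V^\dagger}$ exceed 1.
> 3. If some bin has at least $2^R$ representatives, apply Tie with budget $b$ to $2^R$ of them, obtaining $(i,j)$. Record $y_k=x_i-x_j$. If $\kappa\le33/32$, estimate $\mu_i-\mu_j$ by $\widehat D_k$, using $\lceil b\rceil$ fresh pulls of each arm. Otherwise put $\widehat D_k=0$. Add $y_ky_k^\top$ to $V$ and return to step 2.
> 4. Set $\widehat\theta=V^\dagger\sum_k\widehat D_ky_k$. Estimate the mean of each representative $r$ by $\widehat\mu_r$, using $\lceil32v^{-2}\log(4q2^R/\delta)\rceil$ fresh pulls.
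> 5. For each $i$, choose a representative $r$ of its bin with $\|x_i-x_r\|_{V^\dagger}\le1$. Return $\widehat\mu_r+\widehat\theta^\top(x_i-x_r)$, rounded to the nearest multiple of $v$.

**Lemma 2.** *Let the distortion be at most $\kappa$, where $\kappa>\kappa_0$. With probability at least $1-\delta$, every output of Refine has error at most $v$. The number of pulls is at most*
$$Cv^{-2}\big[\kappa^2n(n+L)+(\kappa-1)q\sqrt n\,\log(e\kappa qn/\delta)\big].$$

The square root has a simple origin. About $h$ ties are needed and their errors add in squares, so for constant $\kappa>1$ each must be accurate to about $v/\sqrt h$. A bin contains such a tie once it has about $\sqrt h$ representatives.

### 3.2 Fixed-Confidence Algorithm

Refining all the means would create up to order $1/v$ bins. Algorithm 2 refines a coordinate of an arm only after certifying that some Pareto optimal arm has a similar value in that coordinate. It need not know which arm this is.

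> **Algorithm 2: Screen$(A,r)$**
>
> Put $\varepsilon=2^{-r}$. All arms of $A$ start undecided, with widths $w_i(c)=1$. Repeat the following sweep until every arm is decided, and return the kept arms.
> 1. For each objective $c$, set $Q_1=A$ and $f^1\equiv0$. For $v=1/2,1/4,\dots,\varepsilon$, let $Q_v$ consist of the $j\in Q_{2v}$ such that $|f_j^{2v}-f_i^{2v}|\le(4d+9)v$ for some undecided $i$ with $w_i(c)\le v$. If $Q_v\ne\emptyset$, set $f^v=\mathrm{Refine}(Q_v,f^{2v},v,\delta/(8d^2r^4))$.
> 2. For undecided $i$ and $j\in A$, put $z_{ij}(c)=(f_j^v-f_i^v)/w_i(c)$. Here the estimates are those of objective $c$, and $v\ge w_i(c)$ is the smallest such scale with $j\in Q_v$.
> 3. For undecided $i$ and $k=0,\dots,d$, define
> $$t_k(c)=(4d+5)\,\mathbf 1\{c\le k\text{ or }w_i(c)=\varepsilon\}-4k-2.$$
> Test $k$ *passes* if some $j\in A$ has $z_{ij}\ge t_k$ coordinatewise.
>    - If test $d$ passes, reject $i$ and record $j$ as its *witness*.
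>    - Otherwise, if test $0$ fails, keep $i$.
>    - Otherwise, choose $k$ such that test $k-1$ passes and test $k$ fails, and halve $w_i(k)$.

The surviving arms are classified by a version of the elimination rule of Auer et al. (2016).

> **Algorithm 3: Race$(A,\delta)$**
>
> All arms of $A$ start active. In round $s=1,2,\dots$, put $\varepsilon=2^{-s}$ and $\delta_s=\delta/(2s^2)$, and let $A_s$ be the active set.
> 1. Compute estimates $e_{ij}(c)$ of $\mu_i(c)-\mu_j(c)$ for $i,j\in A_s$.
> 2. Reject $i$, with witness $j\in A_s$, if $\min_ce_{ji}(c)>4\varepsilon$.
> 3. Accept a remaining arm $i$ if $\max_ce_{ij}(c)>2\varepsilon$ and $\max_ce_{ji}(c)>2\varepsilon$ for every other arm $j$ remaining after step 2.
>
> When no arm is active, return the accepted arms.

There are two ways to perform step 1.

- The *direct* method takes differences of empirical means, using $\lceil2\varepsilon^{-2}\log(2d|A_s|/\delta_s)\rceil$ fresh pulls per arm.
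- The *regression* method treats each objective separately. It updates only the *close* pairs, whose previous estimate (initially 0) has absolute value below $12\varepsilon$. It takes a G-optimal design $\pi$ on their feature differences. For each $y$ in the support, it pulls both arms $\lceil b'\pi(y)\rceil$ times, where $b'=Ch(h+\log(d/\delta_s))/\varepsilon^2$, and records the empirical difference $\widehat D_y$. It then sets $e_{ij}(c)=(x_i-x_j)^\top V_\pi^\dagger\sum_y\pi(y)\widehat D_yy$.

> **Algorithm 4: TIDE$(\kappa,\delta)$**
>
> If $\kappa\le\kappa_0$, run Race$([K],\delta)$ with the cheaper method in each round.
>
> Otherwise, put $B_0=[K]$ and compute $B_r=\mathrm{Screen}(B_{r-1},r)$ for $r=1,2,\dots$. Whenever the total number of screening pulls reaches $2^k$, $k\ge1$, pause and run direct Race on the latest $B_r$, with confidence $\delta/(4k^2)$ and at most $2^k$ pulls. Return the answer of the first race that finishes.

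If an instruction cannot be carried out, the run ends without an answer. This does not happen on the event used in the analysis.

**Theorem 1.** *On every instance of distortion at most $\kappa$, with probability at least $1-\delta$, TIDE$(\kappa,\delta)$ returns $S^\star$ after*
$$\tau\le\Lambda\,H(N_\delta)\log(e/\delta)$$
*pulls. On the same event, every $i\notin S^\star$ has a recorded witness $j$ with $\mathrm m(i,j)\ge\Delta_i/(18d)$.*

Table 1 compares this with earlier guarantees. The correction $\kappa^2h^2/L$ is at most $N$ once $L\ge h$.

**Table 1.** Sample complexity, omitting constants and factors $\Lambda$.

| Algorithm | Valid for | Bound |
|---|---|---|
| Auer et al. (2016) | any means | $H(K)\log(K/\delta)$ |
| GEGE (Kone et al., 2025a) | linear means | $H(h)\log(K/\delta)$ |
| TIDE | $\kappa\le\kappa_0$ | $H(h+h^2/L)\,L$ |
| TIDE | $\kappa>\kappa_0$ | $H\big(\kappa^2h+(\kappa-1)p\sqrt h+\kappa^2h^2/L\big)\,L$ |

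All three terms in the last line are necessary. Let $\mathcal I(h,p,\kappa,\Delta)$ be the class of instances with any number of arms, features in $\mathbb R^h$, distortion at most $\kappa$, at most $p$ Pareto optimal arms, and all gaps at least $\Delta$.

**Theorem 2.** *Let $d\ge2$, $h\ge C\log(2p)$, $1\le\kappa\le\sqrt h$, $\Delta\le1/(22p)$ and $\delta\le1/10$. Every algorithm that is $\delta$-correct on $\mathcal I(h,p,\kappa,\Delta)$ satisfies, on some Gaussian instance of this class,*
$$\mathbb E[\tau]\ge\frac1{C\Delta^2}\left[\kappa^2h^2+\left(\kappa^2h+(p-1)\left\lfloor\frac{\kappa-1}{384}\sqrt{\frac h{\log(ph)}}\right\rfloor\right)L\right].$$
*The term containing $p$ is incurred on an exactly linear instance with at most $ph$ arms.*

Truncating TIDE at its worst-case bound over the class gives a guarantee in expectation. Thus, for fixed $d$ and in the range of Theorem 2, the minimax sample complexity is
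$$\widetilde\Theta\left(\frac{\kappa^2h^2+N\log(1/\delta)}{\Delta^2}\right),$$
except in the window $\kappa_0<\kappa<1+384\sqrt{\log(ph)/h}$, which contains the transition.

**Remark 1.** The transition is abrupt. For $p=h^{10}$ and large $h$, raising $\kappa-1$ from $1/(40\sqrt h)$ to $C\sqrt{\log(h)/h}$ raises the coefficient of $L/\Delta^2$ from about $h$ to about $h^{10}$.

**Remark 2.** With one objective, $p=1$ and $N\le2\kappa^2h$. With two objectives, $p\le1+1/\Delta$, and Theorem 2 allows $p$ of this order. For $\kappa=2$ and $h\ge C\log(1/\Delta)$, the worst-case coefficient of $L$ is therefore $\widetilde\Theta(h/\Delta^2+\sqrt h/\Delta^3)$. A second objective changes the exponent of the gap.

### 3.3 Fixed-Budget Algorithm

The last sentence of Theorem 2 rules out adaptation to the true distortion at fixed confidence. Réda et al. (2021) observed the same obstruction for additive misspecification. With a fixed budget $T$, adaptation is possible.

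> **Algorithm 5: fixed-budget TIDE$(T)$**
>
> Let $J=\lceil\log_2T\rceil$ and $G=(J+8)(J+1)$.
> 1. For each $\delta'=\exp(-2^a)$, $0\le a\le J$, run direct Race$([K],\delta')$, and run TIDE$(1+2^j/(40\sqrt h),\delta')$ for $0\le j\le J+6$. Allow each run $\lfloor T/(2G)\rfloor$ pulls. The answers of the finished runs, with their witnesses, are the *candidates*.
> 2. For each ordered pair of candidates with $S\not\subset S'$, choose $i\in S\setminus S'$ and its witness $j$ from the run that produced $S'$. Pull both arms $\lfloor T/(4G^2)\rfloor$ times. Discard $S$ if $j$ beats $i$ empirically in every objective.
> 3. Return a largest remaining candidate, or an arbitrary set if there is none.

**Theorem 3.** *There is a factor $\Lambda_T$, polynomial in $d$ and $\log T$, such that on every instance of distortion at most $\kappa$, the error probability of Algorithm 5 is at most*
$$\exp\left(h-\frac{T}{\Lambda_TH(N)}\right).$$
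*For arbitrary means with positive gaps, it is also at most $\exp\big(1-T/(\Lambda_TH(K))\big)$.*

Theorem 2, applied with $\tau=T$, shows that the coefficient of $T$ in the first bound is minimax optimal up to logarithms, in the same range of parameters as above.

## 4 ANALYSIS OF TIDE

The main step is to bound the number of bins. Whether some arm lies above a threshold vector depends only on $S^\star$. If raising one threshold changes the answer, that threshold must have crossed the value of a Pareto optimal arm. The shifts $-4k$ in Algorithm 2 prevent estimation errors in the other coordinates from causing such a change.

**Proposition 1.** *Let $A\supset S^\star$, and suppose that all calls to Refine in Screen$(A,r)$ are accurate. Then:*

1. *there are at most $2d^2r^2$ calls, each with at most $26dp$ bins;*
2. *each rejected arm $i$ has a witness $j$ with $\mathrm m(i,j)\ge2^{-r}$;*
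3. *each kept arm has $\Delta_i^\star<(4d+5)2^{-r}$.*

**Proposition 2.** *Let $A\supset S^\star$. In either case below, with probability at least $1-\delta$, Race$(A,\delta)$ returns $S^\star$ with witnesses satisfying $\mathrm m(i,j)\ge\Delta_i/6$.*

1. *With the direct method and arbitrary means, it uses at most $CH(|A|)\log(ed|A|/(\delta\Delta_1))$ pulls.*
2. *With the cheaper method and distortion at most $\kappa\le\kappa_0$, it uses at most $\Lambda LH(N_\delta)$ pulls.*

**Proof of Theorem 1.** The case $\kappa\le\kappa_0$ is Proposition 2, so let $\kappa>\kappa_0$. Apply Lemma 2 and Proposition 2 conditionally on the past, up to the first failure. The probability that some call to Refine or some race fails is at most
$$\sum_{r\ge1}\frac{2d^2r^2\delta}{8d^2r^4}+\sum_{k\ge1}\frac\delta{4k^2}\le\delta.$$
Assume that none fails. Then every $B_r$ contains $S^\star$, so any answer is correct.

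An arm rejected in phase $r$ has $\Delta_i\le(8d+10)2^{-r}$, because it survived phase $r-1$ or $r=1$. Together with Propositions 1 and 2, this proves the claim about witnesses.

If $N_\delta\ge K$, set $r_*=0$. Otherwise let $r_*$ be the first $r$ with $(4d+5)2^{-r}\le\Delta_{N_\delta}$. By Lemma 2 and Proposition 1, the phases up to $r_*$ then cost at most
$$\Lambda LN_\delta\,\Delta_{N_\delta}^{-2}\le\Lambda LH(N_\delta).$$
In both cases, $|B_r|\le p+N_\delta\le41N_\delta$ for $r\ge r_*$. From then on, race $k$ needs at most $\Lambda(L+\log k)H(N_\delta)$ pulls.

Every phase makes at least one pull: its first sweep has $z\equiv0$ and halves a width, so its second sweep calls Refine. Races are therefore launched until one finishes, and one finishes with $2^k\le\Lambda LH(N_\delta)$. The total number of pulls is at most $3\cdot2^k$. ∎

## 5 CONCLUSION AND FINAL REMARKS

Features make the cost of PSI independent of the number of arms even when the scale of each objective is unknown. Independence from the size of the Pareto set is more fragile: it requires the slopes of the links to be constant to relative accuracy about $h^{-1/2}$.

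Our dependence on $d$ is polynomial, whereas that of GEGE is logarithmic. The lower bounds are minimax rather than instance-wise, and they leave open the ranges $\kappa>\sqrt h$ and $\log p\gg h$. The term $p\sqrt h$ is forced by links whose slopes oscillate, so it would be useful to know how much of it remains for convex or smooth links. We have not optimized constants or run experiments.

## A OUTLINE

Appendix B proves Lemmas 1 and 2. Appendices C and D prove the two propositions. Theorem 3 is proved in Appendix E and Theorem 2 in Appendix F.

## B ESTIMATION RESULTS

**Proof of Lemma 1.** The number of pulls is at most $\sum_{j=2}^R2^j(b3^{-j}+1)\le2b+2^{R+1}$.

When $2^j$ arms remain, let $W_j$ be the range of their true means and $\eta_j$ their largest estimation error. Their empirical range is at most $W_j+2\eta_j$, and that of the retained half is at most half of this. Hence $W_{j-1}\le W_j/2+3\eta_j$, and
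$$W_1\le2^{1-R}W+12\sum_{j=2}^R2^{-j}\eta_j.$$
For $x\ge0$, the inequalities $\eta_j^2\le2\cdot3^j(x+2j)/b$ all hold outside an event of probability at most $\sum_{j\ge2}2^{j+1}e^{-x-2j}\le e^{-x}$. Since $x+2j\le2j(1+x)$, the last term above is then at most
$$24\sqrt{(1+x)/b}\,\sum_{j\ge2}\sqrt j\,(\sqrt3/2)^j.$$
The series converges. ∎

**Proof of Lemma 2.** *Number of ties.* Work in $\mathrm{span}(Y)$. If this space is zero, there are no ties and $V=0$. Otherwise, each $y_k$ has $\|y_k\|_{V^\dagger}>1$ when it is added, so it at least doubles the determinant. After $t$ additions, the design property gives $\mathrm{tr}(V_0^\dagger V)\le h_Y(1+2^{12}\kappa^2t)$. By the AM–GM inequality,
$$2^t\le(1+2^{12}\kappa^2t)^h.$$
Thus $t$ never reaches $n$.

*Cost.* We have $\rho\kappa\le33(\kappa-1)$, $n\ge h$ and $(\kappa-1)\sqrt h>1/40$. Therefore $2^R\le C(\kappa-1)\sqrt n$. Step 3 costs at most $Cn(b+2^R)$ in total, and step 4 samples fewer than $q2^R$ arms. This gives the stated bound.

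*Accuracy of $\widehat\theta$.* Let $D_k$ be the true difference for tie $k$. We claim that
$$|\widehat D_k-\theta^\top y_k|\le\rho|D_k|+|\epsilon_k|,$$
where $\epsilon_k$ is conditionally $\sqrt{2/b}$-subgaussian. If $\kappa\le33/32$, this follows from the second part of (1), with $\epsilon_k=\widehat D_k-D_k$. Otherwise $\rho=1$ and $\widehat D_k=0$, and it follows from the first part with $\epsilon_k=0$.

The means in a bin span at most $4v$. Lemma 1 therefore gives
$$|\widehat D_k-\theta^\top y_k|\le8\rho v2^{-R}+\xi_k/\sqrt b,\qquad \mathbb P\big(\xi_k^2>C_0(1+x)\mid\text{past}\big)\le e^{-x},$$
for a universal $C_0$. Set $\xi_k=0$ after the last tie. The tail bound implies $\mathbb E[\exp((\xi_k^2/C_0-1)/2)\mid\text{past}]\le2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{k\le n}\xi_k^2\le3C_0(n+L).$$

The vector $\widehat\theta$ minimizes the nonnegative quadratic $F(u)=\|u\|_{V_0}^2+\sum_k(\widehat D_k-u^\top y_k)^2$. Also $|\theta^\top y|\le4v$ on $Y$, by (1). Consequently
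$$\|\widehat\theta-\theta\|_V^2=F(\theta)-F(\widehat\theta)\le\frac{16v^2}{2^{12}\kappa^2}+\frac{128n\rho^2v^2}{4^R}+\frac{6C_0(n+L)}b\le\frac{v^2}{64\kappa^2},$$
since our choices make each of the three terms at most $v^2/(192\kappa^2)$.

*Accuracy of the output.* For $i$ and its representative $r$, put $y=x_i-x_r$ and $D=\mu_i-\mu_r$. Cauchy–Schwarz gives $|(\widehat\theta-\theta)^\top y|\le v/(8\kappa)$.

If $\kappa\le33/32$, then (1) yields $|D-\widehat\theta^\top y|\le4v/32+v/8=v/4$. Otherwise $\widehat\theta=0$ and $|D|\le\kappa|\theta^\top y|\le v/8$.

With probability at least $1-\delta/2$, all representatives are estimated within $v/4$. Rounding adds at most $v/2$, so the total error is at most $v$. ∎

## C PROOF OF PROPOSITION 1

By induction on the scale, an undecided arm $i$ belongs to $Q_v$ whenever $v\ge w_i(c)$. So $z_{ij}$ is well defined. Put $\zeta_{ij}(c)=(\mu_j(c)-\mu_i(c))/w_i(c)$. We first show that, for $|t|\le4d+3$,
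$$z_{ij}(c)\ge t\ \Rightarrow\ \zeta_{ij}(c)\ge t-2,\qquad \zeta_{ij}(c)\ge t+2\ \Rightarrow\ z_{ij}(c)\ge t.\tag{2}$$
Let $v$ be the scale defining $z_{ij}(c)$. If $v=w_i(c)$, then $|z_{ij}(c)-\zeta_{ij}(c)|\le2$ and (2) follows.

Otherwise $v\ge2w_i(c)$ and $j\notin Q_{v/2}$, so $|f_j^v-f_i^v|>(4d+9)v/2$. This difference has error at most $2v$. Hence $z_{ij}(c)$ and $\zeta_{ij}(c)$ have the same sign and both exceed $4d+5$ in absolute value, which again gives (2). All the thresholds $t_k(c)$ lie in the range of (2).

*Rejected arms.* We have $t_d\equiv3$. A witness therefore has $\zeta_{ij}\ge1$ in all coordinates, so $\mathrm m(i,j)\ge\varepsilon$.

*Kept arms.* Suppose that $\Delta_i^\star\ge(4d+5)\varepsilon$. Then $\zeta_{ii^\star}(c)\ge4d+5$ where $w_i(c)=\varepsilon$, and $\zeta_{ii^\star}(c)\ge0$ elsewhere. Thus $\zeta_{ii^\star}\ge t_0+2$. Test 0 passes, so $i$ is not kept.

*Halving.* Suppose that test $k-1$ passes through $j$ and that test $k$ fails. Choose $j'\in S^\star\subset A$ with $\mu_{j'}\ge\mu_j$. By (2), $\zeta_{ij'}\ge t_{k-1}-2$.

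The equality $t_{k-1}(c)-2=t_k(c)+2$ holds for every $c\ne k$, and also for $c=k$ if $w_i(k)=\varepsilon$. Since $j'$ does not pass test $k$, we must have $w_i(k)>\varepsilon$ and
$$-4k\le\zeta_{ij'}(k)<4d+5-4k.$$
So $|\mu_{j'}(k)-\mu_i(k)|\le(4d+1)w_i(k)$ before the halving. It follows that widths never fall below $\varepsilon$, and that throughout the procedure
$$\min_{j\in S^\star}|\mu_j(c)-\mu_i(c)|\le(8d+2)w_i(c).\tag{3}$$

*Counting.* Each arm undergoes at most $dr$ halvings. There are thus at most $dr+1$ sweeps and $dr(dr+1)\le2d^2r^2$ calls.

By (3), if $j\in Q_v$, then $f_j^{2v}$ is within $(4d+9+2+8d+2)v=(12d+13)v$ of the value of a Pareto optimal arm. It is also a multiple of $2v$. This leaves at most $(12d+14)p\le26dp$ possible values. ∎

## D PROOF OF PROPOSITION 2

Call an estimate $e$ of $D$ *$\varepsilon$-valid* if $|e-D|\le2\varepsilon$, or if $e$ and $D$ have the same sign and absolute values at least $8\varepsilon$. The initial estimates are 1-valid.

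*Validity.* We show that if the previous estimates are $2\varepsilon$-valid, the new ones are $\varepsilon$-valid with probability at least $1-\delta_s$. For the direct method this is a union bound.

For regression, a pair that is not close already has an $\varepsilon$-valid estimate. A close pair has $|D|\le16\varepsilon$, so $|D-\theta_c^\top y|\le16(\kappa-1)\varepsilon$ by (1).

Let $\epsilon_y$ be the noise in $\widehat D_y$. The vector $(V_\pi^\dagger)^{1/2}\sum_y\pi(y)\epsilon_yy$ is $\sqrt{2/b'}$-subgaussian in every unit direction. A union bound over a $1/2$-net of the sphere shows that its norm is at most $\varepsilon/\sqrt h$, with probability at least $1-\delta_s/d$.

Weighted least squares is an orthogonal projection in $L^2(\pi)$. The fitted parameter therefore has $V_\pi$-norm error at most $16(\kappa-1)\varepsilon+\varepsilon/\sqrt h$. By Cauchy–Schwarz and $\kappa\le\kappa_0$, every close pair satisfies
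$$|e-D|\le16(\kappa-1)(1+\sqrt h)\varepsilon+\varepsilon\le2\varepsilon.$$

Since $\sum_s\delta_s\le\delta$, we may assume validity in every round. For $t\in\{2\varepsilon,4\varepsilon\}$, validity means that $e>t$ implies $D>t-2\varepsilon$, and that $D>t+2\varepsilon$ implies $e>t$.

*Correctness.* A rejected arm is dominated by its witness with margin greater than $2\varepsilon$. Now let $i$ be sub-optimal, with $i$ and $i^\star$ both active. Since $\max_ce_{ii^\star}(c)\le2\varepsilon$, neither can be accepted unless $i$ has been rejected. By induction, $i^\star$ stays active as long as $i$ does, and $i$ is never accepted.

*Elimination times.* A sub-optimal arm with $\Delta_i>6\varepsilon$ is rejected, by comparison with $i^\star$. Every arm $j$ remaining after step 2 thus has $(\Delta_j^\star)_+\le6\varepsilon$.

If $i\in S^\star$ and $\Delta_i>10\varepsilon$, the definition of the gap gives $\mathrm M(i,j)>4\varepsilon$ and $\mathrm M(j,i)>4\varepsilon$ for all such $j\ne i$. So $i$ is accepted.

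Every $i\in A_s$ therefore has $\Delta_i\le20\cdot2^{-s}$, and $\Delta_i\le12\cdot2^{-s}$ if it is sub-optimal. The latter bound gives the witness margin $\Delta_i/6$.

*Cost.* For each $i$, the sum of $4^s$ over the rounds with $\Delta_i\le20\cdot2^{-s}$ is at most $C\Delta_i^{-2}$. This proves the first bound. With the cheaper method, round $s$ costs at most
$$\Lambda L4^s\,(|A_s|\wedge N_\delta)\le\Lambda L4^s\,\#\{i\le N_\delta\wedge K:\Delta_i\le20\cdot2^{-s}\}.$$
Summing over $s$ proves the second. ∎

## E UPPER BOUND ON THE PROBABILITY OF ERROR

We prove Theorem 3. Call a run *good* if it finishes with answer $S^\star$ and all its witness margins are at least $\Delta_1/(18d)$.

Suppose that some run is good and that every empirical mean in step 2 has error at most $\Delta_1/(40d)$. Then $S^\star$ is never discarded, because $\mathrm M(i,j)\ge\Delta_1$ for $i\in S^\star$ and $j\ne i$. Every candidate containing a sub-optimal arm is discarded in its comparison with the good run. The largest remaining candidate is therefore $S^\star$.

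Assume first that $N<K$, and put $x=T/(\Lambda_TH(N))$. We may assume $x>h$, as the bound is trivial otherwise. Then $N$ and $1/\Delta_1$ are at most $H(N)\le T$, so factors $\Lambda$ are polynomial in $d$ and $\log T$.

The grid contains a value $\kappa'\ge\kappa$ for which the quantity $N$ increases by a factor at most 4. It also contains an index $a$ with $2^a\in[x,2x)$. Since $2^a>h$, the corresponding $N_{\delta'}$ is at most $9N$. By Theorem 1, with probability at least $1-e^{-x}$, this run needs at most $\Lambda xH(N)=\Lambda T/\Lambda_T$ pulls to be good. This is within its allowance for a suitable $\Lambda_T$.

Step 2 is inaccurate with probability at most
$$4dG^2\exp\left(-\frac{\lfloor T/(4G^2)\rfloor\Delta_1^2}{3200d^2}\right).$$
As $T\Delta_1^2\ge\Lambda_Tx$, this is at most $e^{-x}$ after enlarging $\Lambda_T$. The error probability is thus at most $2e^{-x}\le e^{h-x}$.

For the second bound, repeat the argument with direct Race and $x=T/(\Lambda_TH(K))>1$, using Proposition 2 and $K\le H(K)\le T$. This also proves the first bound when $N\ge K$. ∎

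## F LOWER BOUNDS

It suffices to prove each of the three terms of Theorem 2 separately. We use Lemma 1 of Kaufmann et al. (2016). If an algorithm is $\delta$-correct on two instances $\nu,\nu'$ with different answers, and $T_i$ counts the pulls of arm $i$, then
$$\sum_i\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i,\nu_i')\ge\log\frac1{2.4\delta}.\tag{4}$$
For $\delta\le1/10$, the right side is at least $L/C$.

### F.1 The Term Containing $p$

Let $\gamma=3\sqrt{\log(ph)/h}$ and $k=\lfloor(\kappa-1)/(128\gamma)\rfloor$. We may assume $k\ge1$ and $p\ge2$. The hypotheses give $\gamma\le1/128$ and $k+1\le h-2$. Put
$$\alpha=\tfrac14\big((\kappa-1)\wedge1\big),\qquad\beta=1\wedge(2/\kappa).$$
Considering the cases $\kappa\le2$ and $\kappa>2$ gives
$$\gamma\le\frac\alpha{32},\qquad8\gamma\beta k\le\frac\alpha2,\qquad\frac{1+\alpha}{\beta\wedge(1-\alpha)}\le\kappa.\tag{5}$$

For each block $l\in\{1,\dots,p-1\}$, choose orthonormal vectors $z_{l,0},\dots,z_{l,k}\in\mathbb R^{h-2}$, so that vectors of different blocks have inner product at most $\gamma$ in absolute value. Independent uniform frames have this property with positive probability. Indeed, there are at most $(ph)^2/2$ pairs, and each fails with probability at most $2e^{-(h-2)\gamma^2/2}$.

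*A linear instance.* Put $s_0=0$ and $s_a=\Delta(1+a/k)$ for $1\le a\le k$. Arm $(l,a)$, for $0\le a\le k$, has mean and features
$$\mu_{l,a}=\big(20l\Delta-s_a,\ 1-2l\Delta-\Delta\mathbf 1\{a\ge1\}\big),\qquad x_{l,a}=\big(\mu_{l,a},\ s_az_{l,0}+\beta\Delta z_{l,a}\mathbf 1\{a\ge1\}\big).$$
The noise is standard Gaussian. Any further objectives copy the second one, including its noise. This instance is linear, and its Pareto set consists of the arms $(l,0)$.

*Alternatives.* Fix $l$ and $a\ge1$. Raise the first mean of arm $(l,a)$ by $3\Delta$, and leave every other mean unchanged. Call the result $\mu'$. The raised arm becomes Pareto optimal, so $\mu'$ has $p$ Pareto optimal arms.

In both instances, every Pareto optimal $i$ has $\mathrm M(i,j)\ge\Delta$ for all $j\ne i$, and every other arm is dominated with margin at least $\Delta$. All gaps are thus at least $\Delta$, and all means lie in $[0,1]^d$.

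It remains to show that $\mu'$ has distortion at most $\kappa$. Take $\theta=(1,0,(1-\beta)z_{l,0}+3z_{l,a})$, and write $\theta^\top x_i=\mu_i'(1)+r_i$. We bound the ratio of index differences to differences of first means, for all pairs of arms.

- *Both arms in block $l$.* Orthonormality gives $\theta^\top x_i=20l\Delta+\beta(\mu_i'(1)-20l\Delta)$. The ratio is $\beta$.
- *Both arms in one other block.* Their first means differ by some $D\ge\Delta/k$. By (5), $|r_i-r_j|\le4\gamma D+8\gamma\beta\Delta\le\alpha D$. The ratio lies in $[1-\alpha,1+\alpha]$.
- *Different blocks.* The first means differ by at least $16\Delta$. Outside block $l$, $|r_i|\le12\gamma\Delta\le\alpha\Delta$. Inside it, $|r_i|\le2(1-\beta)\Delta\le8\alpha\Delta$, since $\beta<1$ only when $\alpha=1/4$. The ratio again lies in $[1-\alpha,1+\alpha]$.

Divide $\theta$ by $1+\alpha$. By (5), piecewise linear interpolation of the first means against the indices gives a link with slopes in $[1,\kappa]$. Thus $\mu'$ belongs to the class.

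Only one arm has changed, so (4) gives $\mathbb E_\mu[T_{l,a}]\ge\frac{2}{9\Delta^2}\log\frac1{2.4\delta}$. Summing over the $(p-1)k$ alternatives proves the claim.

### F.2 The Term $\kappa^2hL$

Let $h'=h-1$ and $K'=\lceil e^{c_1h}\rceil$, for a small universal $c_1>0$. Draw $z_1,\dots,z_{K'}$ independently from $\pi=\mathcal N(0,I/h')$. For large $h$, the following hold together with positive probability:

1. $\|z_a\|^2\in[0.9,1.1]$, and $|z_a^\top z_b|\le0.3$ for $a\ne b$;
2. $\frac1{K'}\sum_az_az_a^\top\preceq2I/h'$;
3. the empirical measure of the $z_a$ differs from $\pi$ by at most $K'^{-1/3}$ on every set $\{z:s<P(z)\le s'\}$, where $P$ is a polynomial of degree at most two.

The first two follow from Gaussian concentration. The sets in the third have VC dimension $O(h^2)$, so the VC inequality bounds the expected uniform deviation by $Ch/\sqrt{K'}$. Fix such vectors.

Take features $x_0=(1,0)$ and $x_a=(0,z_a)$. All objectives are copies of one objective with standard Gaussian noise. Put $\lambda=4\Delta/\kappa$. The link equals $1/2+u$ for $u\le0.3\lambda$, and continues with slope $\kappa$. Instance 0 has parameter $(0.6\lambda,0)$, and instance $a\ge1$ has parameter $(0.6\lambda,\lambda z_a)$.

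For each $a\ge0$, instance $a$ has Pareto set $\{a\}$, gaps at least $0.3\kappa\lambda\ge\Delta$, and means within $4.4\Delta$ of $1/2$. Apply (4) between instances 0 and $a$, and average over $a\ge1$. Properties 1 and 2 give
$$\mathbb E_0[\tau]\left(\frac{10\Delta^2}{K'}+\frac{1.1\lambda^2}{h'}\right)\ge\log\frac1{2.4\delta}.$$
Since $K'\ge h^2\ge\kappa^2h$, we obtain $\mathbb E_0[\tau]\ge\kappa^2hL/(C\Delta^2)$.

### F.3 The Term $\kappa^2h^2$

Keep the same instances. Let $T=\lfloor c_2\kappa^2h^2/\Delta^2\rfloor$, with $c_2>0$ small, and suppose that $\mathbb E_a[\tau]\le T/20$ for every $a\ge1$. Stop the algorithm after $T$ pulls.

Let $\mathcal L$ consist of the returned arm, if the answer is a singleton, and of all arms pulled more than $T_0=\lfloor1/(500\Delta^2)\rfloor$ times. Then $|\mathcal L|\le Ch^3$. Under instance $a$, the event $a\in\mathcal L$ has probability at least $0.85$.

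For $z\in\mathbb R^{h'}$, let $P_z$ be the law of the stopped transcript when arm 0 keeps its mean and each arm $b\ge1$ has mean $1/2+\lambda z^\top z_b$. Instance $a$ differs from this model at $z=z_a$ only in the mean of arm $a$, by at most $4.4\Delta$. The event $a\in\mathcal L$ depends on only the first $T_0$ rewards of that arm. Pinsker's inequality gives
$$P_{z_a}(a\in\mathcal L)\ge0.85-\sqrt{T_0(4.4\Delta)^2/4}\ge0.75.\tag{6}$$

Let $\bar P=\int P_z\,d\pi(z)$ and $\ell(z)=dP_z/d\bar P$. For a fixed transcript, $\log\ell(z)$ is quadratic in $z$.

If $z\sim\pi$, its posterior is Gaussian with covariance at most $I/h'$. Each pull therefore adds at most $0.55\lambda^2/h'$ to the mutual information, and
$$\mathbb E[\log\ell(z)]\le0.55\,T\lambda^2/h'\le18c_2h.$$
The negative part of a log-likelihood ratio has expectation at most 1. Put $\Gamma=K'^{1/4}$. For small $c_2$ and large $h$, Markov's inequality gives $\mathbb P(\ell(z)>\Gamma)\le0.1$. Equivalently, with $\phi=\ell\,\mathbf 1\{\ell\le\Gamma\}$,
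$$\mathbb E_{\bar P}\int\phi(z)\,d\pi(z)\ge0.9.$$

Since $\phi=\int_0^\Gamma\mathbf 1\{s<\ell\le\Gamma\}\,ds$, property 3 can be applied for each transcript. It yields
$$\frac1{K'}\sum_aP_{z_a}\big(\ell(z_a)\le\Gamma\big)=\mathbb E_{\bar P}\frac1{K'}\sum_a\phi(z_a)\ge0.9-K'^{-1/12}.$$
Moreover, $P_{z_a}(a\in\mathcal L,\ \ell(z_a)\le\Gamma)\le\Gamma\bar P(a\in\mathcal L)$. Hence
$$\frac1{K'}\sum_aP_{z_a}(a\in\mathcal L)\le0.1+K'^{-1/12}+Ch^3K'^{-3/4}.$$
For large $h$, this contradicts (6). Some instance therefore has $\mathbb E_a[\tau]>T/20$, which completes the proof of Theorem 2. ∎
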